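\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Round}{\mathsf{Round}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Decentralized Training of Linear Models\\ beyond the Black-Box Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized variance-reduced methods are called optimal because they match lower bounds for algorithms that exchange linear combinations of gradients. We ask how much communication a linear model requires when nodes may send \emph{any} message of the size of a gradient. In high dimension, the answer is governed by the ratio $\kappa_s^2/d$, where $\kappa_s$ is the stochastic condition number and $d$ the dimension. We give an algorithm that computes $\tO(1+(\kappa_s^2/d)^{1/5})$ network-wide sums, for arbitrary smooth convex losses and an arbitrary allocation of the data, and that almost retains the gradient complexity of accelerated variance reduction. Methods that only sum gradients need about $\kappa_s^{1/3}$ sums. Conversely, when $d\geq\sqrt{\kappa_s}$, every randomized protocol needs $\tilde\Omega((\kappa_s^2/d)^{1/6})$ rounds, already for ridge regression on two nodes. Thus, up to logarithms, training is as cheap as averaging exactly when $d$ reaches $\kappa_s^2$. The lower bound rests on an inequality for sections of convex bodies. It also shows that the classical square-root bound on communication holds in high dimension without any span assumption. The gap between the exponents $1/5$ and $1/6$ remains open.
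\end{abstract}

\section{Introduction}
\label{sec:intro}
A network of $n$ nodes, each holding $m$ examples, has to find the minimizer $\theta^\star$ of
\begin{equation}\label{eq:problem}
F(x)=\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac{\sigma_i}{2}\|x\|^2+\sum_{j=1}^m f_{ij}(x),\qquad x\in\R^d .
\end{equation}
This is the problem studied by \citet{dvr}. We focus on the case on which their experiments are run, that of linear models such as ridge or logistic regression.

\begin{assumption}[Linear model]\label{ass:linear}
We have $f_{ij}(x)=\ell_{ij}(a_{ij}^\top x)$, where $\ell_{ij}:\R\to\R$ is convex and $1$-smooth, $\|a_{ij}\|^2\leq L_{ij}$, and $|\ell_{ij}'(0)|\leq R\sqrt{L_{ij}}$. The pair $(\ell_{ij},L_{ij})$ is determined by a short bit string, called the label of the example.
\end{assumption}

Write $L_i=\sum_j L_{ij}$, $L=\sum_i L_i$ and $\sigma=\sum_i\sigma_i$. The stochastic condition number is $\kappa_s=\max_i(1+L_i/\sigma_i)$, and its global version is $\kappa=L/\sigma\leq\kappa_s$. The batch condition number $\kappa_b\leq \kappa_s$ is the largest ratio between the smoothness constant of $f_i$ and $\sigma_i$. Nothing is assumed about the way examples are allocated to nodes. Nodes know $\sigma$, $R$ and the $L_i$, and they share random bits.

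The network is a connected graph of diameter $\Delta$. In one \emph{communication step}, each node sends one message, which all its neighbors receive. In the gossip framework, a step is a multiplication by a gossip matrix $W$ of spectral gap $\gamma$. More generally, a \emph{$b$-bit protocol} lets each message be any string of $b$ bits computed from what its sender knows. A gossip algorithm run in finite precision is such a protocol, with $b=\tO(d)$. Throughout, $\tO$ hides polynomials in the label length and in the logarithms of $n$, $d$, $\kappa_s$, $R/\varepsilon$ and $1/\delta$, where $\varepsilon$ is the precision and $\delta$ the failure probability.

\textbf{Decentralized variance reduction.} The DVR algorithm of \citet{dvr} uses only stochastic gradients, and its accelerated version evaluates $\tO(m+\sqrt{m\kappa_s})$ of them per node. \citet{li} combined this computation cost with $\tO(\sqrt{\kappa_b/\gamma})$ communication steps, and \citet{cesar} replaced the local condition numbers by global ones. The matching communication lower bounds \citep{arjevani,scaman,adfs} concern black-box algorithms, whose iterates stay in a span generated by local oracles. They do not apply to a node that sends, say, a random projection of one of its examples.

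\textbf{Methods for linear models.} For a linear model, $\kappa_s$ bounds the trace of the Hessian of the losses, relative to $\sigma$, and this can be exploited. \citet{agmas} proved that least squares has gradient complexity $\tilde\Theta(\kappa^{1/3})$ when $d\geq\kappa^{1/3}$. \citet{kos} obtained the corresponding number of matrix-vector products for hard-margin classification. Fewer rounds are possible if each node holds a large random sample of the data \citep{dane,dsvrg,spag}, an assumption that we do not make.

\textbf{Lower bounds for general protocols.} A line of work started by \citet{tsitsiklis} bounds the total number of bits; see \citet{ghadiri} for regression. Less is known about the number of rounds. Lower bounds of order $d^2$ bits hold for one round \citep{arjevani} and for one pass over a stream \citep{dagan}. The lower bounds for adaptive algorithms on quadratic problems that we know of restrict the access to the data, to matrix-vector products \citep{simchowitz,braverman} or to linear measurements \citep{kacham}.

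\textbf{Our contributions.} Let $T^\star$ be the worst-case number of communication steps needed by the best $\tO(d)$-bit protocol, for a given $\kappa_s$. On every graph, if $d^2\geq\Delta\kappa_s$ and $m\geq\min(d,\kappa_s)$, we prove that, up to logarithmic factors,
\begin{equation}\label{eq:main}
\Delta\bigg[1+\Big(\frac{\kappa_s^2}{\Delta d}\Big)^{1/6}\bigg]\ \lesssim\ T^\star\ \lesssim\ \Delta\bigg[1+\Big(\frac{\kappa_s^2}{\Delta d}\Big)^{1/5}\bigg].
\end{equation}
The upper bound is achieved by a new algorithm, Decentralized Sketch Reuse (DSR), which also has a pure gossip version. Its number of steps \emph{decreases} with the dimension. For $d=\kappa_s$ and bounded $\Delta$, it is $\kappa_s^{1/5}$, against $\kappa_s^{1/2}$ in the worst case for accelerated variance reduction and $\kappa_s^{1/3}$ for least squares. The lower bound puts no restriction on the content of messages or on local computation. The two bounds differ in their exponents, but they identify the same threshold $\Delta d\approx\kappa_s^2$ from which $\tO(\Delta)$ steps suffice. We also prove that $\Omega(\sqrt{\kappa_b/\gamma})$ is a lower bound for all protocols in high dimension, and this bound is tight.

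Section~\ref{sec:design} derives DSR and Section~\ref{sec:rate} gives its rate. Section~\ref{sec:lower} is devoted to lower bounds. Complete proofs are in the appendices.

\section{Algorithm Design}
\label{sec:design}
The idea is to let every node hold a miniature copy of the problem, with about $k$ examples in dimension about $k$. Sharing the copy costs $k^2/d$ vectors. It then gives access to proximal steps with regularization $L/k$, and $\sqrt{\kappa/k}$ accelerated proximal steps solve Problem~\eqref{eq:problem}. Balancing these two costs gives the exponent $1/5$, provided that the same copy can serve for all the steps.

From now on, we rescale $x$ and $F$ so that $\sigma=R=1$, and thus $L=\kappa$. An \emph{instance} is a finite sum $f=\sum_r f_r$ in which each term is a positive multiple $wf_{ij}$ of an example. This term is owned by node $i$ and has constant $L_r=wL_{ij}>0$, and we require $\sum_rL_r=L$. Setting $a_r=\sqrt w\,a_{ij}$ and $\psi_r(z)=w\ell_{ij}(z/\sqrt w)$, we can write $f_r(x)=\psi_r(a_r^\top x)$ with $\psi_r$ convex and $1$-smooth. Define
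\[
P_{f,\mu}(v)=\arg\min_x\ f(x)+\frac\mu2\|x-v\|^2 .
\]
Then $\theta^\star=P_{f,1}(0)$, where $f$ is the instance made of all the data.

\subsection{Subsampling the examples}
A \emph{subsample} of $f$ of size $s$ is the instance $f'=\frac Ls\sum_{l=1}^s f_{r_l}/L_{r_l}$, where the indices $r_l$ are independent and equal to $r$ with probability $L_r/L$. To approximate $P_{f,\mu}(c)$, we take independent subsamples $f^1,f^2,\dots$ and iterate
\begin{equation}\label{eq:epoch}
u_e=P_{f^e,\mu}\Big(c-\frac1\mu\big[\nabla f(u_{e-1})-\nabla f^e(u_{e-1})\big]\Big).
\end{equation}
The correction in brackets is that of SVRG \citep{svrg} and DANE \citep{dane}. If $s\geq 8L/\mu$, each iteration halves a suitable mean error (Lemma~\ref{lem:sample}).

\subsection{Sketching the features}
Consider an instance with $s$ terms, written $f(x)=\Psi(Ax)$ with $A\in\R^{s\times d}$ and $\Psi(z)=\sum_r\psi_r(z_r)$. Its proximal point is $v-A^\top\alpha/\mu$, where the dual variable solves $\alpha=\nabla\Psi(Av-AA^\top\alpha/\mu)$. The owners of the rows publish their labels and a sketch $\hat A\approx A\Omega$, where $\Omega$ is a random matrix with $\tO(s)$ columns. The matrix $\hat A\hat A^\top$ then serves as a preconditioner for $AA^\top$:
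\begin{equation}\label{eq:sketch}
x=v-\frac{A^\top\alpha}{\mu},\qquad z=Ax,\qquad \alpha^+=\nabla\Psi\Big(z-\frac{\hat A\hat A^\top(\alpha^+-\alpha)}{\mu}\Big).
\end{equation}
The first two operations are sums over the network. The third one is local and, as in DVR, involves no conjugate function. Indeed, it is solved by $\alpha^+=\nabla\Psi(z+\hat A\xi)$, where
\begin{equation}\label{eq:small}
\xi=\arg\min_{\xi'}\ \Psi(z+\hat A\xi')+\frac\mu2\big\|\xi'-\hat A^\top\alpha/\mu\big\|^2 .
\end{equation}
This is a form of the iterative dual random projection of \citet{drp}. For least squares, sketching both the examples and the features appears in \citet{wang} and \citet{dmy}.

\subsection{Reusing the sketch}
For a quadratic loss, a good subsample is good everywhere. For other losses, the relevant examples depend on the current point, and the analysis of~\eqref{eq:epoch} requires $c$ to be independent of the subsamples. Yet, drawing and sharing a new sketch at each proximal step would only give the exponent $1/4$.

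We restore independence by rounding. Let $\Round_l(x)$ be the point of the grid $\eta(\mathbb Z^d+\omega_l)$ nearest to $x$, where the shifts $\omega_l$ are independent and uniform in $[0,1)^d$. If a proximal point is computed with an error much smaller than $\eta$, then it is very likely to round to the same point as the exact one. The algorithm therefore follows a trajectory that does not depend on the subsamples at all. This device is due to \citet{saks}, and \citet{reuse} showed that perturbing accurate solutions allows variance-reduced methods to reuse their samples. Here, reuse is what makes the sketch a one-time cost.

\subsection{Distributed implementation}
\label{sec:implementation}
Let $\nu$ be a word length. The only communication primitive is a \emph{global sum of length $D$}, denoted $\Sum$. Each node rounds a vector of $\R^D$ to $O(\nu)$-bit fixed-point numbers, and all nodes obtain the exact sum of the rounded vectors. They thus keep identical copies of the iterates. There are two implementations.
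\begin{itemize}
\item \emph{Gossip, with $D=d$.} View the inputs as integers. Chebyshev-accelerated gossip \citep{scaman} gives their average up to $1/(3n)$ in $O(\nu/\sqrt\gamma)$ multiplications by $W$. Multiplying by $n$ and rounding yields the exact sum.
\item \emph{Spanning tree, with $D=\Delta d$.} Cut the inputs into $\Delta$ blocks, and pipeline the blocks up and down a breadth-first tree. This takes $O(\Delta)$ steps of an $O(d\nu)$-bit protocol.
\end{itemize}

Iteration~\eqref{eq:epoch} evaluates a full gradient of $f$. To do so rarely on the whole dataset, we subsample in several stages. Fix an integer $q\geq1$ and a real number $k\in[1,\kappa]$, and let
\[
\mu_0=1,\qquad \mu_j=(\kappa/k)^{(j-1)/q},\qquad s_j=\lceil 8L/\mu_j\rceil\qquad(1\leq j\leq q+1).
\]
Before optimization starts, the nodes draw a tree of instances. The root, at depth $0$, is the whole dataset. An instance at depth $j\leq q$ has $E_j$ children, which are independent subsamples of it of size $s_{j+1}$. Drawing the tree takes no communication: shared randomness designates the owner of each term, and the owner picks the example. The sketches and labels of the leaves are then published through global sums, each node filling in its own rows. Subsamples, sketches and shifts are never drawn again. The output of DSR is the result of Algorithm~\ref{alg:dsr} at the root, with $v=0$.

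\begin{algorithm}
\caption{DSR$(f,v)$, which approximates $P_{f,\mu_j}(v)$ for an instance $f$ at depth $j$}
\label{alg:dsr}
\begin{algorithmic}[1]
\IF{$j=q+1$}
\STATE Run $O(\nu)$ iterations of~\eqref{eq:sketch} from $\alpha=0$, using $\Sum$ for $A^\top\alpha$ and $Ax$.
\STATE \textbf{return} the last $x$.
\ENDIF
\STATE $\rho=\mu_j/\mu_{j+1}$, \ $x_0=y_0=v$.
\FOR{$l=0$ to $N_j-1$}
\STATE $u_0=c=\rho v+(1-\rho)y_l$.
\FOR{$e=1$ to $E_j$}
\STATE $u_e={\rm DSR}\big(f^e,\ c-\mu_{j+1}^{-1}\Sum(\nabla f(u_{e-1})-\nabla f^e(u_{e-1}))\big)$ \COMMENT{$f^e$ is the $e$-th child of $f$}
\ENDFOR
\STATE $x_{l+1}=\Round_l(u_{E_j})$ \COMMENT{Erases the dependence on the children}
\STATE $y_{l+1}=x_{l+1}+\frac{1-\sqrt\rho}{1+\sqrt\rho}(x_{l+1}-x_l)$
\ENDFOR
\STATE \textbf{return} $x_{N_j}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate}
\label{sec:rate}
We assume that $1\leq\kappa\leq d^3$. For smaller $\kappa$, gradient descent needs $\tO(1)$ global sums. For larger $\kappa$, a cutting-plane method needs $\tO(d)$ of them, which is less than the bound below.

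\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:linear} holds. Fix $q\geq1$, let $D\geq d$, and set
\[
k=\min\big\{\kappa,(\kappa D^2)^{1/5}\big\},\qquad t=\sqrt{\kappa/k}=\max\big\{1,(\kappa^2/D)^{1/5}\big\}.
\]
For suitable $\nu=\tO(1)$, $E_j=O(\nu)$, $N_j=O(\nu\sqrt{\mu_{j+1}/\mu_j})$ and grid sizes, the following holds with probability at least $1-\delta$. All nodes output the same $\theta$, and $\|\theta-\theta^\star\|\leq\varepsilon$. DSR performs $\tO(t)$ global sums of length $D$, and node $i$ evaluates
\[
\tO\big(m+t^{1/q}\sqrt{mL_i/\sigma}+t\big)
\]
individual gradients. In particular, the number of communication steps is
\[
\tO\bigg(\frac1{\sqrt\gamma}\Big[1+\Big(\frac{\kappa_s^2}{d}\Big)^{1/5}\Big]\bigg)\ \text{ with gossip, and }\ \tO\bigg(\Delta\Big[1+\Big(\frac{\kappa_s^2}{\Delta d}\Big)^{1/5}\Big]\bigg)\ \text{ with a spanning tree.}
\]
The constants and the degrees of the logarithmic factors depend only on $q$.
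\end{theorem}

\begin{proof}[Proof sketch]
We show by induction, from the leaves to the root, that Algorithm~\ref{alg:dsr} is accurate with high probability on each \emph{fixed} input $v$. At a leaf, iteration~\eqref{eq:sketch} is a contraction. At an inner vertex, we compare the outer loop with an ideal one in which the exact proximal points are rounded. The ideal loop is a slightly perturbed accelerated proximal point method \citep{catalyst}, and it depends only on the shifts. A union bound along its trajectory shows that the two loops coincide. Appendix~\ref{app:upper} gives the details.
\end{proof}

\textbf{Communication complexity.} At $d=\kappa^{1/3}$, DSR uses $\tO(\kappa^{1/3})$ sums of length $d$. In any polynomially larger dimension, it goes below the gradient lower bound of \citet{agmas}, so no method that sees the data only through gradients of $F$ can match it. It improves on $\sqrt{\kappa_b/\gamma}$ whenever $\kappa_b\gg t^2$. This includes the case in which $\kappa_b$ is a fixed fraction of $\kappa_s$.

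\textbf{Computation complexity.} We always have $L_i/\sigma\leq\kappa_s$, and $L_i/\sigma\leq\kappa_s/n$ if the $\sigma_i$ are equal. Up to logarithms, the gradient count therefore exceeds that of accelerated DVR by at most the factor $t^{1/q}$, with $q$ arbitrary. We count products with a row $a_r$ as gradients, but we do not count the solution of~\eqref{eq:small}. That problem has $O(k)$ terms, dimension $\tO(k)$ and condition number $O(k)$. A variance-reduced method solves it in $\tO(k^2)$ operations, which is the price of $\tO(t)$ dense gradients when $D=d$.

\textbf{Limitations.} We have not optimized the logarithmic factors, and we make no claim about practical speed. Unlike DVR, DSR discloses the labels and random projections of $\tO(k)$ examples.

\section{Lower Bounds}
\label{sec:lower}
Since DSR leaves the black-box model, black-box lower bounds cannot tell how good it is. We need a bound for arbitrary messages, and we start with two parties, Alice and Bob. We say that $\theta$ is \emph{accurate} if $\|\theta-\theta^\star\|\leq\frac14\max(1,\|\theta^\star\|)$. This covers both constant absolute error and constant relative error.

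\begin{theorem}\label{thm:two}
There is an absolute constant $C$ with the following property. For all integers $t\geq1$ and $k\geq Ct$, there is a distribution of ridge regression problems in $\R^k$, with $\sigma=1$ and $R\leq Ct$, such that:
\begin{enumerate}
\item Each party holds at most $k$ examples, with deterministic constants $L_{ij}\leq Ct^2$, and the sum of its losses is $Ct^2$-smooth.
\item Suppose that a randomized protocol uses at most $2t$ alternating messages, and that a designated party then outputs an accurate point with probability at least $2/3$. Then the protocol communicates at least $k^2/(3600\,t)$ bits in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Alice and Bob receive random subspaces $U$ and $V$, of dimension $p$ slightly below $k/2$, which share a hidden unit vector $u$. Solving the regression problem reveals $u$. Let $\Pi$ be the transcript, and consider the mutual informations $\mathcal I=I(u;\Pi)$, $\mathcal A=I(u;\Pi\mid U)$ and $\mathcal B=I(u;\Pi\mid V)$. Up to a small initial term, every protocol satisfies $\mathcal A+\mathcal B\leq\mathcal I$. The key step is an inequality in the other direction,
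\begin{equation}\label{eq:key}
p\,\mathcal I\leq k\,\mathcal A+I(U;\Pi),
\end{equation}
which is the entropic form of the Busemann--Straus--Grinberg inequality. A message from Alice does not change $\mathcal A$. Whatever it says, it therefore leaves $\mathcal B\leq(k/p-1)\mathcal A+I(U;\Pi)/p$. We choose $p$ so that $k/p-1=1+O(1/t)$. After $2t$ messages and $B$ bits, each party has then learned $O(tB/k)$ nats about $u$, whereas $\Omega(k)$ are needed. Appendix~\ref{app:lower} gives the details.
\end{proof}

The argument needs the exact constants in~\eqref{eq:key}: losing a constant factor per message would only give logarithmically many rounds. Placing Alice and Bob far apart in a network gives the following result.

\begin{theorem}\label{thm:network}
There is an absolute constant $c>0$ with the following property. Consider any graph of diameter $\Delta\geq1$, and let $m\geq\min(d,\kappa_s)$. Suppose that after $T\geq1$ steps of a randomized $b$-bit protocol, each node outputs an accurate point with probability at least $2/3$, on all ridge regression problems with $\sigma=1$, $R\leq\kappa_s$ and condition numbers at most $\kappa_s$ and $\kappa_b$. Then
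\[
\Big\lceil\frac T\Delta\Big\rceil\ \geq\ c\,\min\bigg\{\sqrt{\kappa_b},\ \Big(\frac{\kappa_s^2}{\Delta b}\Big)^{1/6},\ \frac d{\sqrt{\Delta b}}\bigg\}.
\]
\end{theorem}

\textbf{A sharp threshold.} Take $\kappa_b=\kappa_s$, $b=\tO(d)$ and $d^2\geq\Delta\kappa_s$. The second term is then the smallest, up to logarithms. Together with the trivial bound $T\geq\Delta$, this proves the left side of~\eqref{eq:main}.

\textbf{The black-box bound holds for all protocols.} If $\kappa_s$ is unrestricted and $d^2\geq\kappa_b\Delta b$, the first term is the smallest, and $T=\Omega(\Delta\sqrt{\kappa_b})$. On a path, $\Delta$ is of order $1/\sqrt\gamma$ and the $\sigma_i$ can be taken equal (Appendix~\ref{app:network}). We thus recover the bound $\Omega(\sqrt{\kappa_b/\gamma})$ of \citet{scaman} at constant precision, without their span assumption. It holds even for messages of $d^2/(\kappa_b\Delta)$ bits. Sketching can therefore exploit a bound on the trace of the Hessian, but not a bound on its norm alone.

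\textbf{Streaming.} An algorithm that makes $t$ passes over the data with $S$ bits of memory yields a protocol with $2t$ messages of $S$ bits. By Theorem~\ref{thm:two}, ridge regression with condition number of order $t^2$ in dimension $d\geq Ct$ thus requires $S=\Omega(d^2/t^2)$.

\textbf{What is not proved.} We have not closed the gap in~\eqref{eq:main}. Our proof charges the total number of bits again at each message. Replacing $k^2/t$ by $k^2$ in Theorem~\ref{thm:two} would give the exponent $1/5$. We conjecture that this stronger bound is true.

\section{Conclusion}
In high dimension, the worst-case communication cost of a linear model is governed by $\kappa_s^2/d$, a quantity that does not appear in black-box analyses. A sketch that is shared once and then reused reduces this cost polynomially, and almost preserves the computational benefit of variance reduction. An information-theoretic argument shows that no protocol can move the threshold at which this cost becomes that of averaging. The main open problems are to find the exact exponent, and to design a single-loop version of DSR with small logarithmic factors.

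\newpage
\appendix

Appendix~\ref{app:upper} analyzes the building blocks of DSR and assembles them into a proof of Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves the lower bounds. It can be read independently and has its own notation.

\section{Convergence results for DSR}
\label{app:upper}
Recall that $\sigma=R=1$ and $L=\kappa$. All regularization parameters lie in $[1,\kappa]$. Assumption~\ref{ass:linear} is preserved by reweighting, so every instance satisfies
\begin{equation}\label{eq:sizes}
|\psi_r'(a_r^\top x)|\leq\sqrt{L_r}\,(1+\|x\|),\qquad \sum_r\|\nabla f_r(x)\|\leq\kappa(1+\|x\|),\qquad\|P_{f,\mu}(v)\|\leq\|v\|+\kappa .
\end{equation}
The \emph{seed} of an instance of the tree consists of all the random choices used by Algorithm~\ref{alg:dsr} on this instance, including its descendants. We say that the algorithm has \emph{precision $\nu$} on $(f,\mu)$ if, for each fixed $v$ with $\|v\|\leq2^\nu$, its output is within $2^{-\nu}$ of $P_{f,\mu}(v)$ with probability at least $1-2^{-\nu}$ over the seed.

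We always take $\nu$ at least equal to $\log_2(16nd\kappa)$ and to the label length. With a large enough constant in the word length $O(\nu)$, a global sum of inputs of size $2^{O(\nu)}$ has error at most $2^{-c\nu}$, for any prescribed constant $c$. Larger inputs are clipped, which only happens on failure events.

\subsection{Building blocks}
The first lemma is a stability argument in the sense of \citet{stability}. For a random variable or vector $Z$, we write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

\begin{lemma}[Subsampling]\label{lem:sample}
Fix $f$, $\mu$, $c$ and a point $u$. Let $x^\star=P_{f,\mu}(c)$, and define
\[
\phi_r(x)=\frac{\nabla f_r(x)-\nabla f_r(x^\star)}{L_r},\qquad \mathcal V(x)=\Big(\sum_r\frac{L_r}{L}\|\phi_r(x)\|^2\Big)^{1/2}.
\]
Then $\mathcal V$ is $1$-Lipschitz. If $\hat x$ is obtained from $u$ by one step of~\eqref{eq:epoch} with a subsample of size $s\geq8L/\mu$, then
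\[
\|\mathcal V(\hat x)\|_{L^2}\leq\tfrac12\mathcal V(u),\qquad\|\hat x-x^\star\|_{L^2}\leq\sqrt{L/\mu}\ \mathcal V(u).
\]
\end{lemma}

\begin{proof}
Each $\phi_r$ is $1$-Lipschitz, hence so is $\mathcal V$. Each $\phi_r$ is also monotone, and cocoercivity gives $\|\phi_r(x)\|^2\leq\phi_r(x)^\top(x-x^\star)$. Let $\lambda=\mu/L$, so that $\lambda s\geq8$, and let $\bar\phi=\sum_r(L_r/L)\phi_r(u)$. Subtracting the optimality conditions of $\hat x$ and $x^\star$ shows that $\hat x$ is the zero of
\[
\Gamma(x)=\frac1s\sum_{l=1}^s\big[\phi_{r_l}(x)-\phi_{r_l}(u)\big]+\bar\phi+\lambda(x-x^\star).
\]
The vector $\xi=\frac1s\sum_l\phi_{r_l}(u)-\bar\phi$ satisfies $\E\|\xi\|^2\leq\mathcal V(u)^2/s$. The identity $\Gamma(\hat x)^\top(\hat x-x^\star)=0$ gives
\[
\frac1s\sum_l\|\phi_{r_l}(\hat x)\|^2+\lambda\|\hat x-x^\star\|^2\leq\|\xi\|\,\|\hat x-x^\star\|.
\]
Thus $\|\hat x-x^\star\|\leq\|\xi\|/\lambda$, which proves the second claim. The first term on the left is at most $\|\xi\|^2/(4\lambda)$. Since the $r_l$ are exchangeable, $a:=\|\phi_{r_1}(\hat x)\|_{L^2}$ satisfies $a^2\leq\mathcal V(u)^2/32$.

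Let $\Gamma'$ be $\Gamma$ with the term $l=1$ removed, and let $x'$ be its zero, which is independent of $r_1$. As $\Gamma'$ is $\lambda$-strongly monotone,
\[
\|\hat x-x'\|\leq\frac{\|\Gamma'(\hat x)\|}{\lambda}=\frac{\|\phi_{r_1}(\hat x)-\phi_{r_1}(u)\|}{\lambda s},\qquad\text{so}\qquad\|\hat x-x'\|_{L^2}\leq\frac{a+\mathcal V(u)}8 .
\]
By independence, $\|\mathcal V(x')\|_{L^2}=\|\phi_{r_1}(x')\|_{L^2}\leq a+\|\hat x-x'\|_{L^2}$. Therefore,
\[
\|\mathcal V(\hat x)\|_{L^2}\leq a+2\|\hat x-x'\|_{L^2}\leq a+\tfrac14\big(a+\mathcal V(u)\big)\leq\tfrac12\mathcal V(u).\qedhere
\]
\end{proof}

For $\Omega$, we use the sparse embedding of \citet{cohen}. It has $O(s\log(s/\delta'))$ columns and $O(\log(s/\delta'))$ nonzero entries per row, each of magnitude at most one. For any fixed $A$ with $s$ rows, with probability at least $1-\delta'$,
\begin{equation}\label{eq:embedding}
\tfrac34AA^\top\preccurlyeq A\Omega\Omega^\top A^\top\preccurlyeq\tfrac54AA^\top .
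\end{equation}
We take $\delta'=2^{-\nu}$. Since $s\leq9\kappa$, the sketch has $O(s\nu)$ columns, and sketching a row takes $O(d\nu)$ operations.

\begin{lemma}[Leaves]\label{lem:leaf}
At a leaf, $O(\nu)$ iterations of~\eqref{eq:sketch} with words of $O(\nu)$ bits give precision $\nu$.
\end{lemma}

\begin{proof}
Assume that~\eqref{eq:embedding} holds. Let $K=AA^\top$, $\hat K=\hat A\hat A^\top$ and $M=\hat K+\mu I$. We round the entries of $A\Omega$ finely enough that $\|\hat K-A\Omega\Omega^\top A^\top\|\leq\mu/4$. Then $\pm(\hat K-K)\preccurlyeq(K+\mu I)/4$. It follows that $K+\mu I\preccurlyeq4M/3$ and $\pm(\hat K-K)\preccurlyeq M/3$.

Let $x^\star=P_{f,\mu}(v)$ and $\alpha^\star=\nabla\Psi(Ax^\star)$, so that $x^\star=v-A^\top\alpha^\star/\mu$. Put $e=\alpha-\alpha^\star$ and $e^+=\alpha^+-\alpha^\star$. The computed vector $z$ equals $Ax^\star-Ke/\mu+\zeta$, where $\zeta$ collects the rounding errors. Cocoercivity of $\nabla\Psi$ yields
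\[
\|e^+\|^2\leq(e^+)^\top\Big(-\frac{Ke}\mu+\zeta-\frac{\hat K(e^+-e)}\mu\Big).
\]
Equivalently, $\|e^+\|_M^2\leq(e^+)^\top(\hat K-K)e+\mu\,\zeta^\top e^+$. Hence $\|e^+\|_M\leq\frac13\|e\|_M+\sqrt\mu\,\|\zeta\|$. By~\eqref{eq:sizes}, $\|e\|_M=2^{O(\nu)}$ initially, and so at all times. Finally, up to rounding, $\|x-x^\star\|=\|e\|_K/\mu\leq2\|e\|_M$. This is at most $2^{-\nu}$ after $O(\nu)$ iterations.
\end{proof}

We now turn to an inner vertex, with parameters $\mu=\mu_j$, $\mu'=\mu_{j+1}$ and $\rho=\mu/\mu'\geq1/\kappa$. For a fixed $v$, let $x^\star=P_{f,\mu}(v)$ and $\mathcal T(y)=P_{f,\mu'}(\rho v+(1-\rho)y)$.

\begin{lemma}[Outer loop]\label{lem:outer}
Suppose that $\|x_{l+1}-\mathcal T(y_l)\|\leq\zeta$ for all $l$, where $y_l$ is defined as in Algorithm~\ref{alg:dsr}. Then, for all $l\geq1$,
\[
\|x_l-x^\star\|\leq\sqrt{2/\rho}\,(1-\sqrt\rho)^{l/2}\|x_0-x^\star\|+3\zeta/\rho .
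\]
\end{lemma}

\begin{proof}
If $\rho=1$, then $\mathcal T\equiv x^\star$ and the claim is clear. Otherwise, let $\beta=\mu'-\mu$ and
\[
\Phi(y)=\min_x\ f(x)+\frac\mu2\|x-v\|^2+\frac\beta2\|x-y\|^2 .
\]
This Moreau envelope is $\beta$-smooth and $\rho\beta$-strongly convex, its minimizer is $x^\star$, and $\mathcal T(y)=y-\nabla\Phi(y)/\beta$ \citep[Proposition~1]{catalyst}. Let
\[
\mathcal E(x,x')=\Phi(x)-\Phi(x^\star)+\frac{\rho\beta}2\Big\|x'+\frac{x-x'}{\sqrt\rho}-x^\star\Big\|^2 .
\]
The standard one-step inequality for Nesterov's method \citep{bansal} reads $\mathcal E(\mathcal T(y_l),x_l)\leq(1-\sqrt\rho)\,\mathcal E(x_l,x_{l-1})$, with $x_{-1}=x_0$. Since $\|\nabla\Phi\|^2\leq2\beta(\Phi-\Phi(x^\star))$, the square root of each of the two terms of $\mathcal E$ is $\sqrt{\beta/2}$-Lipschitz in $x$. So $\sqrt{\mathcal E}$ is $\sqrt\beta$-Lipschitz in $x$, and summing a geometric series gives
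\[
\sqrt{\mathcal E(x_l,x_{l-1})}\leq(1-\sqrt\rho)^{l/2}\sqrt\beta\,\|x_0-x^\star\|+2\zeta\sqrt{\beta/\rho}.
\]
We conclude with $\mathcal E(x_l,x_{l-1})\geq\rho\beta\|x_l-x^\star\|^2/2$.
\end{proof}

\subsection{Reusing the children}
\begin{lemma}[Inner vertices]\label{lem:reuse}
There are $E=O(\nu)$, $N=O(\nu/\sqrt\rho)$ and $\nu'=O(\nu)$ such that the following holds. If Algorithm~\ref{alg:dsr} has precision $\nu'$ on every possible child of $f$, then it has precision $\nu$ on $f$, with $E$ children, $N$ outer iterations and grid size $\eta=2^{-3\nu}$.
\end{lemma}

\begin{proof}
Fix $v$ with $\|v\|\leq2^\nu$.

\emph{The ideal trajectory.} Define $(\bar x_l,\bar y_l)$ as in Algorithm~\ref{alg:dsr}, but with $\bar x_{l+1}=\Round_l(\mathcal T(\bar y_l))$. Then $\bar y_l$ is a function of $\omega_0,\dots,\omega_{l-1}$ only. By Lemma~\ref{lem:outer} with $\zeta=\eta\sqrt d/2$, all these points have norm $2^{O(\nu)}$, and $\|\bar x_N-x^\star\|\leq2^{-\nu}$ for some $N=O(\nu/\sqrt\rho)$.

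Let $\pi=2^{-\nu}/(2N)$ and $\eta'=\pi\eta/(2d)$. Both are $2^{-O(\nu)}$. As $\omega_l$ is independent of $\bar y_l$, the point $\mathcal T(\bar y_l)$ is within $\eta'$ of the boundary of its rounding cell with probability at most $2d\eta'/\eta=\pi$.

\emph{The inner loop at a fixed point.} Condition on the shifts, and run the loop over $e$ with $c=\rho v+(1-\rho)\bar y_l$. This point is independent of the children and of their seeds. We claim that
\begin{equation}\label{eq:claim}
\Pr\big(\|u_E-\mathcal T(\bar y_l)\|>\eta'\big)\leq\pi .
\end{equation}
Let $\hat x_e$ be the exact result of~\eqref{eq:epoch} from $u_{e-1}$, and let $\zeta>0$. Consider a modified loop in which $u_e$ is replaced by $\hat x_e$ whenever $\|u_e-\hat x_e\|>\zeta$. In this loop, $u_{e-1}$ depends only on the first $e-1$ children and their seeds. We can thus apply Lemma~\ref{lem:sample} conditionally on $u_{e-1}$, with parameter $\mu'$. It gives $\|\mathcal V(u_e)\|_{L^2}\leq\frac12\|\mathcal V(u_{e-1})\|_{L^2}+\zeta$, and then
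\[
\|u_e-\mathcal T(\bar y_l)\|_{L^2}\leq\sqrt\kappa\,\big(2^{1-e}\|c-\mathcal T(\bar y_l)\|+3\zeta\big).
\]
By Markov's inequality, we can choose $E=O(\nu)$ and $\zeta=2^{-O(\nu)}$ so that the modified loop ends within $\eta'$ of $\mathcal T(\bar y_l)$, except with probability $\pi/3$. By Markov's inequality again and~\eqref{eq:sizes}, all the $u_e$, all inputs of global sums and all inputs of recursive calls have norm $2^{O(\nu)}$, except with probability $\pi/3$.

Choose $\nu'=O(\nu)$ such that $2^{\nu'}$ exceeds this bound and $2^{-\nu'}\leq\min(\zeta/2,\pi/(3E))$, and compute the sums with error at most $\zeta/2$. Given $f^e$, the input of the $e$-th recursive call is independent of the seed of $f^e$. Since $P_{f^e,\mu'}$ is nonexpansive, the probability that the norm bounds hold at step $e$ and that $u_e$ is replaced is at most $2^{-\nu'}$. Summing over $e$ proves~\eqref{eq:claim}.

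\emph{The two trajectories coincide.} Except with probability $2N\pi=2^{-\nu}$, for every $l<N$, the inner loop run at $\bar y_l$ ends in the same rounding cell as $\mathcal T(\bar y_l)$. On this event, $y_l=\bar y_l$ implies $x_{l+1}=\bar x_{l+1}$. By induction, $x_N=\bar x_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\nu=\tO(1)$ with $2^{-\nu}\leq\min(\varepsilon,\delta/2)$, where $\varepsilon$ is expressed in the rescaled units. Apply Lemma~\ref{lem:leaf}, and then Lemma~\ref{lem:reuse} $q+1$ times. This gives precision $\nu$ at the root, and all precisions involved are $O(\nu)$ since $q$ is fixed.

\emph{Communication.} The tree has $\tO(1)$ vertices. The number of calls at depth $j$ is $\prod_{j'<j}N_{j'}E_{j'}=\tO(\sqrt{\mu_j})$, which is $\tO(t)$. A leaf has $O(k)$ terms, and $k\leq D$ because $\kappa\leq D^3$. Each call thus accounts for $\tO(1)$ global sums of length $D$. Publishing the sketches and labels takes $\tO(1+k^2/D)$ more, and $k^2/D\leq(\kappa^2/D)^{1/5}\leq t$. The numbers of steps then follow from Section~\ref{sec:implementation}.

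\emph{Computation.} Let $n_j$ be the number of terms owned by node $i$ in an instance at depth $j\geq1$. Given the parent, $n_j$ is binomial, with mean $s_1L_i/L$ if $j=1$ and $n_{j-1}s_j/s_{j-1}$ otherwise. By the Chernoff bound, with probability at least $1-\delta/2$, each of these variables is at most twice its conditional mean plus $O(\nu)$, for all nodes and instances. Then $n_j=\tO(1+L_i/\mu_j)$. A repeated example only needs to be processed once. One pass over such an instance thus costs node $i$ at most $\min(m,n_j)=\tO(1+\sqrt{mL_i/\mu_j})$ gradients.

At depth $0$, there are $\tO(\sqrt{\mu_1})=\tO(1)$ passes, each of cost $m$. At depth $1\leq j\leq q$, there are $\tO(\sqrt{\mu_{j+1}})$ passes. Since $\mu_{j+1}/\mu_j=t^{2/q}$, they cost $\tO(t+t^{1/q}\sqrt{mL_i})$ in total. At the leaves, there are $\tO(t)$ passes, of total cost $\tO(t+\sqrt{mL_i})$.
\end{proof}

\section{Proofs of the lower bounds}
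\label{app:lower}
The hard instance is a planted version of the null vector problem of \citet{dagan}. The plan of bounding the growth of information about a planted vector comes from \citet{simchowitz}, who carried it out for matrix-vector queries. What is new is the way this growth is controlled for arbitrary messages. Information is measured in nats, and protocols are assumed measurable.

\subsection{An information inequality for random subspaces}
Let $1\leq p<k$, let $U$ be a uniformly random $p$-dimensional subspace of $\R^k$, and let $v_p$ be the volume of the unit ball of $\R^p$. The inequality of \citet{busemann} and \citet{grinberg}, in the form valid for all bounded Borel sets $K\subset\R^k$ \citep{gardner}, states that
\begin{equation}\label{eq:bsg}
\E\bigg[\Big(\frac{\vol_p(K\cap U)}{v_p}\Big)^k\bigg]\leq\Big(\frac{\vol_k(K)}{v_k}\Big)^p .
\end{equation}
We turn it into an entropy inequality by the duality argument of \citet{carlen}.

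\begin{lemma}\label{lem:bsg}
Given $U$, let $u$ be uniform on the unit sphere of $U$. For any random variable $\Pi$ jointly distributed with $(u,U)$,
\[
p\,I(u;\Pi)\leq k\,I(u;\Pi\mid U)+I(U;\Pi).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(u,U)$. Its marginal $P_u$ is uniform on the sphere of $\R^k$. For a bounded Borel function $\varphi$ on this sphere, let $K=\{rw:\|w\|=1,\ 0\leq r\leq e^{\varphi(w)/k}\}$. In polar coordinates,
\[
\frac{\vol_k(K)}{v_k}=\E_Pe^{\varphi(u)},\qquad Z(U):=\frac{\vol_p(K\cap U)}{v_p}=\E_P\big[e^{p\varphi(u)/k}\mid U\big].
\]
Let $Q$ be any other law of $(u,U)$. We apply the Donsker--Varadhan inequality twice, first conditionally on $U$ and then to the law of $U$:
\begin{align*}
\frac pk\,\E_Q\varphi(u)&\leq\E_Q\KL(Q_{u|U}\,\|\,P_{u|U})+\E_Q\log Z(U),\\
k\,\E_Q\log Z(U)&\leq\KL(Q_U\,\|\,P_U)+\log\E_PZ(U)^k .
\end{align*}
By~\eqref{eq:bsg}, the last term is at most $p\log\E_Pe^\varphi$. Hence
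\[
p\,\big(\E_Q\varphi-\log\E_Pe^\varphi\big)\leq k\,\E_Q\KL(Q_{u|U}\,\|\,P_{u|U})+\KL(Q_U\,\|\,P_U).
\]
The supremum of the left side over $\varphi$ is $p\,\KL(Q_u\|P_u)$. It remains to take for $Q$ the conditional law of $(u,U)$ given $\Pi$, and to average over $\Pi$.
\end{proof}

\subsection{The hard instance}
Let $k\geq Ct$, with $C$ large. Choose an integer $g\in[k/(8t),k/(4t)]$ with the same parity as $k$, and set
\[
p=\frac{k-g}2\geq\frac{3k}8,\qquad\beta=\frac1{1200\,t},\qquad\Lambda=C_0t^2 ,
\]
where $C_0$ is a large integer. Draw $u$ uniformly on the unit sphere of $\R^k$. Given $u$, draw independently two uniform $p$-dimensional subspaces $U$ and $V$ containing $u$, and a weak hint $h=\sqrt{\beta k}\,u+w$ with $w\sim\mathcal N(0,I_k)$. By rotational invariance, $(u,U)$ and $(u,V)$ both have the law required by Lemma~\ref{lem:bsg}.

Alice's examples are the vectors of an orthonormal basis of $U^\perp$, chosen as a Borel function of $U$ and multiplied by $\sqrt\Lambda$, with target $0$. She also holds the example $a=h/\|h\|$, with target $300t$. Bob's examples are obtained in the same way from $V^\perp$. Writing $H$ for the sum of the orthogonal projectors on $U^\perp$ and $V^\perp$, we have
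\[
F(x)=\frac12\|x\|^2+\frac\Lambda2x^\top Hx+\frac12(a^\top x-300t)^2 .
\]
The first item of Theorem~\ref{thm:two} and the bound $R\leq Ct$ hold as soon as $C\geq\max(C_0+1,300)$.

\begin{lemma}[The solution reveals $u$]\label{lem:reveal}
If $C_0$ and then $C$ are chosen large enough, then with probability at least $0.9$, every accurate $\theta$ is nonzero and satisfies $u^\top\theta\geq\|\theta\|/2$.
\end{lemma}

\begin{proof}
Given $u$, we can realize $U^\perp$ and $V^\perp$ as the row spaces of the two halves of a standard Gaussian matrix $G$ of size $(k+g)\times(k-1)$, in an orthonormal basis of $u^\perp$. We use three facts about a standard Gaussian $N\times n'$ matrix with $N\geq n'+2$. Its norm exceeds $\sqrt N+\sqrt{n'}+z$ with probability at most $e^{-z^2/2}$. The inverse Wishart formula gives $\E\,\tr(G^\top G)^{-1}=n'/(N-n'-1)$. Finally, its smallest singular value is below $z(\sqrt N-\sqrt{n'-1})$ with probability at most $(C'z)^{N-n'+1}+e^{-c'N}$, for absolute constants $c',C'$ \citep{rv}. So each of the following events has probability at least $0.99$, for an absolute constant $c_1>0$:
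\[
\|G\|^2\leq9k,\qquad\tr(G^\top G)^{-1}\leq\frac{100k}g\leq800\,t,\qquad\lambda_{\min}(G^\top G)\geq\frac{c_1k}{t^2}.
\]
We have $Hu=0$, and the restriction $H_\perp$ of $H$ to $u^\perp$ satisfies $H_\perp\succcurlyeq G^\top G/\|G\|^2$. On the three events above,
\[
\tr H_\perp^{-2}\leq\|H_\perp^{-1}\|\,\tr H_\perp^{-1}\leq C_2kt^3
\]
for an absolute constant $C_2$. Write $(I+\Lambda H)^{-1}h=(u^\top h)\,u+r$, with $r\perp u$. Since $w$ is independent of $(u,G)$, on these events
\[
\E[\|r\|^2\mid u,G]\leq\Lambda^{-2}\,\tr H_\perp^{-2}\leq \frac{C_2k}{C_0^2t}.
\]
For $C_0$ large, Markov's inequality gives $\|r\|\leq\sqrt{\beta k}/20$ with conditional probability at least $0.99$. For $C$ large, each of the events $u^\top h\geq\sqrt{\beta k}/2$ and $\|h\|\leq2\sqrt k$ has probability at least $0.99$.

Assume that all six events hold. By the Sherman--Morrison formula,
\[
\theta^\star=\frac{300\,t\,(I+\Lambda H)^{-1}a}{1+a^\top(I+\Lambda H)^{-1}a},
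\]
and the denominator lies in $[1,2]$. Thus $u^\top\theta^\star\geq0.99\|\theta^\star\|$ and $\|\theta^\star\|\geq300\,t\sqrt\beta/8\geq1$. An accurate $\theta$ therefore satisfies $u^\top\theta\geq0.74\|\theta^\star\|$ and $\|\theta\|\leq1.25\|\theta^\star\|$.
\end{proof}

\subsection{Growth of information}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Consider a protocol that communicates at most $B$ bits. By fixing its random bits, we may assume that it is deterministic. We also reveal $h$ to both parties. Let $\Pi_s$ consist of $h$ and of the first $s$ messages $M_1,\dots,M_s$, and define
\[
\mathcal I_s=I(u;\Pi_s),\qquad\mathcal A_s=I(u;\Pi_s\mid U),\qquad\mathcal B_s=I(u;\Pi_s\mid V).
\]
The capacity of the Gaussian channel gives $\mathcal I_0\leq\frac k2\log(1+\beta)\leq\beta k/2$. Since $h$ is independent of $(U,V)$ given $u$, the quantities $\mathcal A_0$, $\mathcal B_0$, $I(U;h)$ and $I(V;h)$ are all at most $\mathcal I_0$. The messages have entropy at most $B$, so $I(U;\Pi_s)$ and $I(V;\Pi_s)$ are at most $\mathcal I_0+B$.

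\emph{Step 1: the parties share the public information.} Given $(u,h)$, the subspaces $U$ and $V$ are independent. For fixed $h$, the pairs $(U,V)$ that produce a given sequence of messages form a product set. Hence $U$ and $V$ are independent given $(u,\Pi_s)$, for all $s$.

Suppose that Alice sends $M_s$. It is a function of $(U,\Pi_{s-1})$, so $\mathcal A_s=\mathcal A_{s-1}$. It is also independent of $V$ given $(u,\Pi_{s-1})$. Writing $\mathsf H$ for the Shannon entropy, we get
\begin{align*}
\mathcal B_s-\mathcal B_{s-1}&=\mathsf H(M_s\mid V,\Pi_{s-1})-\mathsf H(M_s\mid u,V,\Pi_{s-1})\\
&\leq\mathsf H(M_s\mid\Pi_{s-1})-\mathsf H(M_s\mid u,\Pi_{s-1})=\mathcal I_s-\mathcal I_{s-1}.
\end{align*}
The case in which Bob speaks is symmetric. So $\mathcal I_s-\mathcal A_s-\mathcal B_s$ is nondecreasing, and
\begin{equation}\label{eq:share}
\mathcal A_s+\mathcal B_s\leq\mathcal I_s+\mathcal I_0 .
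\end{equation}

\emph{Step 2: the recursion.} Let $\lambda=k/p-1=(k+g)/(k-g)$. Then $1\leq\lambda\leq1+2/(3t)$, so $\lambda^{2t}\leq4$. If Alice sends $M_s$, then~\eqref{eq:share} and Lemma~\ref{lem:bsg} give
\[
\mathcal B_s\leq\frac{k\mathcal A_s+\mathcal I_0+B}p+\mathcal I_0-\mathcal A_s\leq\lambda\,\mathcal A_{s-1}+\beta k+\frac{3B}k .
\]
By symmetry, $X_s=\max(\mathcal A_s,\mathcal B_s)$ satisfies $X_s\leq\lambda X_{s-1}+\beta k+3B/k$ whoever speaks. As $X_0\leq\beta k$,
\begin{equation}\label{eq:growth}
X_{2t}\leq(2t+1)\lambda^{2t}\Big(\beta k+\frac{3B}k\Big)\leq\frac k{100}+\frac{36\,tB}k .
\end{equation}

\emph{Step 3: an accurate output requires information.} Say that Bob outputs $\theta$, which is a function of $(V,\Pi_{2t})$. By Lemma~\ref{lem:reveal}, the event $\{\theta\neq0,\ u^\top\theta\geq\|\theta\|/2\}$ has probability at least $2/3-0.1\geq1/2$. Consider instead the law under which $u$ is redrawn uniformly on the sphere of $V$, independently of $\Pi_{2t}$ given $V$. By the bound on spherical caps \citep[Lemma~2.2]{ball}, the same event then has probability at most $e^{-p/8}$. The Kullback--Leibler divergence between the two laws is $\mathcal B_{2t}$. By data processing,
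\[
\mathcal B_{2t}\geq\frac12\cdot\frac p8-\log2\geq\frac k{50}
\]
for $C$ large. Comparing with~\eqref{eq:growth} gives $B\geq k^2/(3600\,t)$.
\end{proof}

\subsection{From two parties to a network}
\label{app:network}
\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $t=\lceil T/\Delta\rceil$ and $k=\min\{d,\lfloor\kappa_s/(4Ct^2)\rfloor\}$. If $\kappa_b<4Ct^2$ or $k<Ct$, then $t\geq c\min\{\sqrt{\kappa_b},\kappa_s^{1/3},d\}$. This implies the claim, since $\Delta b\geq1$.

Otherwise, embed the problem of Theorem~\ref{thm:two} in $\R^d$, and give the data of Alice and Bob to two nodes at distance $\Delta$. All other examples are zero. Choose positive $\sigma_i$ that sum to $1$ and are at least $1/3$ at these two nodes. The stochastic and batch condition numbers are then at most $4Ckt^2\leq\kappa_s$ and $4Ct^2\leq\kappa_b$, and $R\leq Ct\leq\kappa_s$.

Make all random bits public, and cut time into $t$ blocks of $\Delta$ steps. What one of the two nodes sends at step $s$ cannot affect what the other sends before step $s+\Delta$. The remaining nodes hold no data, so both parties can simulate them. Each party can therefore compute the messages of its node during a block from its own data and from the messages of the other node in earlier blocks. Exchanging these messages block by block gives a two-party protocol with $2t$ messages and at most $2t\Delta b$ bits, after which each party knows the output of its node.

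Theorem~\ref{thm:two} yields $7200\,t^2\Delta b\geq k^2$. Either $k=d$ or $k\geq\kappa_s/(8Ct^2)$, and these two cases give the last two terms of the minimum.
\end{proof}

On a path with $n=3n'$ nodes, the same proof works with $\sigma_i=1/n$ for all $i$. Each node of the first third receives Alice's losses divided by $n'$, and each node of the last third receives Bob's losses divided by $n'$. The bounds on the condition numbers are unchanged. Each party simulates its third, and only reports the messages of its innermost node. These two nodes are at distance $n'+1$, which is of order $1/\sqrt\gamma$ when $W$ is the Laplacian of the path.

\end{document}
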